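\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_{\psi}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\begin{frontmatter}
\title{Morlet Wavelet Magnitudes Determine Every Square-Integrable Signal,
but Finitely Many Rational Scales Never Do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we prove that every complex signal in $L^2(\R)$ is determined,
up to a global phase, by its Morlet wavelet magnitudes at all translations and
at any set of scales with an accumulation point in $(0,\infty)$. With such a set
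of scales, both the companion wavelet and the bandlimit can therefore be removed
from a recent theorem of Liu, Ning, Wu and Zhang. We also prove a lower bound.
For every finite set of scales with rational ratios, and for every pair of
scales, we construct two inequivalent Schwartz signals with the same magnitudes.
Consequently, a set of rational scales in a compact subinterval of $(0,\infty)$
gives uniqueness on $L^2(\R)$ if and only if it is infinite.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The wavelet transform of $f\in L^2(\R)$ is
\[
\W f(b,a)=a^{-1/2}\int_{\R}f(x)\overline{\psi\Bigl(\frac{x-b}{a}\Bigr)}\,dx,
\qquad b\in\R,\ a>0.
\]
Throughout this paper, $\psi$ is the classical Morlet wavelet
\[
\psi(x)=\pi^{-1/4}\bigl(e^{i\omega x}-e^{-\omega^2/2}\bigr)e^{-x^2/2},
\qquad \omega\in\R\setminus\{0\}.
\]
Wavelet phase retrieval asks whether $|\W f|$ determines $f$ up to a constant of
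modulus one.

Most uniqueness theorems restrict the signal. In 2015, Mallat and Waldspurger
\cite{MW} treated Cauchy wavelets and signals without negative frequencies.
Real signals and real wavelets were studied in \cite{ADGT,ABW2}. In 2023,
Alaifari, Bartolucci and Wellershoff \cite{ABW} proved a theorem that covers the
Morlet wavelet for real bandlimited signals. The existence of any single wavelet
that works on the whole complex space $L^2(\R)$ was taken up only in December
2026, by F\"uhr \cite{F}, through a linear operator recovery problem. We know of
no such result for the Morlet wavelet.

The closest work is that of Liu, Ning, Wu and Zhang \cite{LNWZ}. Building on a
theorem of Wellershoff \cite{We}, they determine complex bandlimited signals from
the magnitudes of one Morlet scale and of one specially designed companion
wavelet. They ask whether the Morlet wavelet is enough by itself.

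We answer this question without any bandlimit. If a set of scales accumulates in
$(0,\infty)$, then the Morlet magnitudes at these scales determine every complex
$f\in L^2(\R)$ up to a global phase (Theorem \ref{thm:main}). In the other
direction, uniqueness on $L^2(\R)$ fails for any two scales, and for any finite
set of scales with rational ratios (Theorem \ref{thm:finite}). This includes
every finite dyadic Morlet filter bank. For rational scales in a compact range,
the two results match.

The main difficulty is that the Morlet wavelet sees frequencies of both signs,
whose contributions might cancel. We separate them by comparing two heat
equations. This step is inspired by the use of the continuity equation in phase
retrieval for Schr\"odinger evolutions; see \cite{PRT}. We then compare the two
signs by stopping a Brownian motion at a square-root boundary, a classical
device \cite{Sh}. Our counterexamples adapt the two-Gaussian signals that
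Alaifari and Wellershoff \cite{AW} introduced for the Gabor transform.

Section 2 contains notation and auxiliary results. Section 3 proves a vanishing
theorem for products of Gaussian transforms. Section 4 proves uniqueness,
Section 5 proves the lower bound, and Section 6 concludes.

\section{Preliminaries}

\subsection{Basic notation and definitions}

$\bullet$ We write $\widehat f(\xi)=\int_\R f(x)e^{-ix\xi}dx$. The parts $f_+$
and $f_-$ of $f$ are obtained by restricting $\widehat f$ to the positive and the
negative half-line. Supports are closed essential supports.

$\bullet$ We write $f\sim g$ if $g=cf$ with $|c|=1$. The letter $C$ denotes
positive constants that may change from line to line.

$\bullet$ Conjugating the signals reverses the sign of $\omega$, so we assume
$\omega>0$. By Plancherel's theorem, there is $c_\omega>0$ such that
\begin{equation}\label{eq:morlet}
\W f(b,a)=c_\omega a^{1/2}\int_\R\widehat f(\xi)m(a\xi)e^{ib\xi}d\xi,
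\qquad m(\xi)=e^{-\xi^2/2}(e^{\omega\xi}-1).
\end{equation}
In particular, $\W f(\cdot,a)=0$ implies $f=0$.

$\bullet$ The Gaussian transform of $\varphi\in L^2(\R)$ is
\[
U_\varphi(y,p)=\int_\R\varphi(\xi)e^{y\xi-p\xi^2/2}d\xi,
\qquad y\in\mathbb C,\ p>0 .
\]
It satisfies $\partial_pU_\varphi=-\frac12U_\varphi''$, where primes denote
derivatives in $y$. We often omit the variable $p$.

$\bullet$ With $h=h(p)=\omega\sqrt p$, we put
\[
\Delta^+U(y)=U(y+h)-U(y),\qquad \Delta^-U(y)=U(y)-U(y-h).
\]

\subsection{Auxiliary results}

\begin{proposition}\label{prop:titchmarsh}
Let $\nu_1,\dots,\nu_J$ be nonzero finite complex measures on $\R$ whose supports
are bounded above. There is a sequence $p_n\to\infty$ such that
\[
\frac1{p_n}\log\Bigl|\int e^{p_nx}d\nu_j(x)\Bigr|\longrightarrow\max\supp\nu_j,
\qquad j=1,\dots,J.
\]
\end{proposition}

For $J=1$, this is the classical formula for the exponential type of a Laplace
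transform. For general $J$, apply it to $\nu_1*\dots*\nu_J$. The maxima of the
supports add, by the Titchmarsh convolution theorem \cite[Theorem 4.3.3]{H}, and
each factor is $O(e^{p\max\supp\nu_j})$.

\begin{lemma}\label{lem:disc}
Let $v$ be holomorphic in the unit disc, with $|v|\le1$ and
$\max_{|z|\le1/4}|v|\ge e^{-L}$. Then $v$ has at most $CL$ zeros $z_k$ in
$|z|\le3/4$, and
\begin{gather*}
\Bigl|\frac{v'(z)}{v(z)}\Bigr|\le CL+\sum_k\frac C{|z-z_k|}
\qquad(|z|\le\tfrac12),\\
\int_{|z|\le1/2}\Bigl(\bigl|\log|v|\bigr|+\Bigl|\frac{v'}v\Bigr|\Bigr)dA\le CL,
\end{gather*}
where $dA$ is area measure and $C$ is absolute.
\end{lemma}
\begin{proof}
Write $v=Be^{-G}$, where $B$ is a Blaschke product and $\re G\ge0$. Evaluate at a
point $z_0$ with $|z_0|\le1/4$ and $|v(z_0)|\ge e^{-L}$. This gives
$\re G(z_0)\le L$ and $\sum(1-|w|)\le CL$, summed over all zeros $w$. By Harnack's
inequality, $\re G+|G'|\le CL$ on $|z|\le1/2$. On this disc, a Blaschke factor with
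$|w|>3/4$ contributes $O(1-|w|)$ to $\log|v|$ and to $v'/v$. Each of the other
factors contributes $O(1/|z-w|)$, which is integrable.
\end{proof}

We next describe how to sweep a measure onto a parabola. Fix $\theta\ge0$ and let
$G_\theta=\{(s,x):s>0,\ x\le\theta s\}$. We call $d=\theta s-x$ the \emph{gap} of
$(s,x)\in G_\theta$. Let $X_\tau$, $\tau\ge s^2$, be a Brownian motion with
variance $2$ per unit time and $X_{s^2}=x$. Let $T$ be the first time at which
$X_\tau=\theta\sqrt\tau$. It is finite almost surely, by the law of the iterated
logarithm. Denote the law of $\sqrt T$ by $\pi_{s,x}$. It is carried by
$[s,\infty)$, and it is the point mass at $s$ if $d=0$.

\begin{lemma}[Sweeping]\label{lem:sweep}
(a) If $\mu$ is a finite complex measure on $G_\theta$ and
$\int e^{ax-a^2s^2}d\mu(s,x)=0$ for all $a>0$, then $\int\pi_{s,x}\,d\mu(s,x)=0$.

(b) If $s'>s$ and $\ell=s'^2-s^2$, then
\[
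\pi_{s,x}([s,s'])\le1-\erf\bigl(d/(2\sqrt\ell)\bigr)\le e^{-d^2/(4\ell)} .
\]

(c) If $d\ge\omega s$, then $\pi_{s,x}$ has a density that is at most $C/u$ at
the point $u$, where $C$ depends only on $\omega$.
\end{lemma}
\begin{proof}
(a) Up to time $T$, the martingale $e^{aX_\tau-a^2\tau}$ is bounded by
$e^{\theta^2/4}$. Put $E(u)=e^{\theta u-u^2}$ and $\nu=\int\pi_{s,x}\,d\mu$.
Optional stopping gives $\int E(au)\,d\nu(u)=0$ for all $a>0$. The same holds with
$E(u)-E(2u)$ in place of $E(u)$. This nonzero function decays exponentially in the
variable $\log u$, so its Fourier transform in that variable has only isolated
zeros. The Fourier transform of $\nu$ in $\log u$ is continuous and vanishes off
these zeros. Hence $\nu=0$.

(b) The boundary is nondecreasing, so the path must rise by at least $d$ within
time $\ell$. Apply the reflection principle.

(c) Let $s^2<T_1<T_2$, and draw the line through the boundary points at times
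$T_1$ and $T_2$. By concavity, it lies on or above the boundary before $T_1$, and
on or below it between $T_1$ and $T_2$. So if $T\in[T_1,T_2]$, the path first hits
this line during $[T_1,T_2]$. The line has slope $\lambda\ge0$ and initial distance
$d'\ge d$ from the path. By \cite[Section 3.5.C]{KS}, the density of its hitting
time at $\tau=s^2+\ell$ is
\[
\frac{d'}{\sqrt{4\pi\ell^3}}\,e^{-(d'+\lambda\ell)^2/(4\ell)}
\le\frac C{\max(\ell,d'^2)}\le\frac C\tau .
\]
Thus $T$ has density at most $C/\tau$, and the claim follows.
\end{proof}

\section{Products of Gaussian Transforms}

We consider functions
\begin{equation}\label{eq:V}
V(y,p)=\int_{\R^d}\mu(\xi)e^{y\sigma(\xi)-p|\xi|^2/2}d\xi,\qquad d\in\{1,2\},
\end{equation}
where $\sigma(\xi)$ is the sum of the coordinates of $\xi$. We assume that
$\mu\ne0$ is a polynomial times an $L^2$ function, and that $\mu$ is symmetric if
$d=2$. Put
\[
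H_V(x)=\max_{\xi\in\supp\mu}\bigl(x\sigma(\xi)-\tfrac12|\xi|^2\bigr)
=\tfrac d2x^2-\tfrac12\dist\bigl((x,\dots,x),\supp\mu\bigr)^2 .
\]
This function is convex, so it is differentiable outside a countable set. At a
point $\zeta$ of differentiability, $H_V'(\zeta)=\sigma(\xi)$ for every
$\xi\in\supp\mu$ nearest to $(\zeta,\dots,\zeta)$.

The first lemma finds segments on which several such functions behave like
exponentials at the same time. It needs no smoothness of $\mu$.

\begin{lemma}\label{lem:segments}
Let $V_1,\dots,V_J$ have the form \eqref{eq:V}, let all $H_j=H_{V_j}$ be
differentiable at $\zeta$, and let $\varepsilon>0$. There are $p_n\to\infty$ and
$y_n\in\mathbb C$, with $|y_n-\zeta p_n|\le\varepsilon p_n$, that have the
following property. For $p=p_n$, for every $j$, and for all $y,y'$ within distance
$p^{-2}$ of the segment $[y_n-h,y_n+h]$,
\begin{gather}
|V_j(y)|\ge e^{p(H_j(\zeta)-\varepsilon)},\qquad |V_j'(y)/V_j(y)|\le p^2,
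\label{eq:seg1}\\
\Bigl|\log\Bigl|\frac{V_j(y)}{V_j(y')}\Bigr|-H_j'(\zeta)\re(y-y')\Bigr|
\le\varepsilon h. \label{eq:seg2}
\end{gather}
\end{lemma}
\begin{proof}
We omit the index $j$. Fix a small $\delta>0$, and choose $r\in(0,\delta)$ such
that $H(x)\le H(\zeta)+H'(\zeta)(x-\zeta)+\delta r$ for $|x-\zeta|\le r$. If
$p\ge1$ and $x=\re y/p$ lies in this interval, then $|V(y)|\le Ce^{pH(x)}$. So for
large $p$, the function
\[
v(z)=V\bigl(p(\zeta+rz)\bigr)\exp\bigl(-p[H(\zeta)+H'(\zeta)rz+2\delta r]\bigr)
\]
satisfies $|v|\le1$ in the unit disc.

For a lower bound, let $Q(\xi)=\zeta\sigma(\xi)-|\xi|^2/2$. The pair
$(\sigma,Q)$ determines $\xi$ up to the order of its coordinates, and $\mu$ is
symmetric. Hence the image of $\mu\,d\xi$ under $(\sigma,Q)$ is nonzero on
$\{Q>H(\zeta)-\delta r\}$, and this part of it has bounded support. By the
Weierstrass theorem, there is $k\ge0$ such that the image $\nu$ of
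$\sigma^k\mu\,d\xi$ under $Q$ has $\max\supp\nu>H(\zeta)-\delta r$. The measure
$e^xd\nu(x)$ is finite, and
\[
\partial_y^kV(p\zeta,p)=\int e^{px}d\nu(x).
\]
Proposition \ref{prop:titchmarsh} gives one sequence $p=p_n$ along which
$|\partial_y^kV(p\zeta,p)|\ge e^{p(H(\zeta)-\delta r)}$ for all $j$. On the other
hand, Cauchy's estimates bound this derivative by
$Ce^{p(H(\zeta)+2\delta r)}\max_{|z|\le1/4}|v|$. So for large $n$, Lemma
\ref{lem:disc} applies to each $v$ with $L=4\delta rp$.

Choose $z$ uniformly at random in $|z|\le1/4$. Let $S$ be the horizontal segment
with centre $z$ and half-length $h/(rp)$, which tends to $0$. By Lemma
\ref{lem:disc} and Fubini's theorem,
\[
\mathbb E\,\bigl|\log|v(z)|\bigr|\le C\delta rp,\qquad
\mathbb E\int_S|v'/v|\le C\delta h,
\]
with $C$ absolute. The probability that $S$ comes within $1/(rp)$ of a zero of $v$
is $O(Lh/(rp)^2)$, which tends to $0$. By Markov's inequality, there is a point
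$z_n$ at which, for all $j$, both random variables obey these bounds with $4JC$ in
place of $C$, and $S$ stays at distance at least $1/(rp)$ from the zeros.

Put $y_n=p(\zeta+rz_n)$. We have $V'/V=H'(\zeta)+(rp)^{-1}v'/v$. By Lemma
\ref{lem:disc}, this is $O(p)$ within distance $1/2$ of $[y_n-h,y_n+h]$. In
particular, a displacement by $p^{-2}$ changes $\log|V|$ by $o(1)$. If $\delta$ is
small enough, the two bounds at $z_n$ now give \eqref{eq:seg1} and
\eqref{eq:seg2} for large $n$.
\end{proof}

We shall apply this to a Wronskian. Given $\varphi_1,\varphi_2\in L^2(\R)$, put
\[
U_j=U_{\varphi_j},\quad W=U_1U_2'-U_2U_1',\quad
\Omega(\xi,\eta)=\varphi_1(\xi)\varphi_2(\eta)-\varphi_2(\xi)\varphi_1(\eta).
\]
If $\Omega\ne0$, then $W$ has the form \eqref{eq:V} with $d=2$ and
$\mu=\frac12(\eta-\xi)\Omega$. Note that $\supp\mu=\supp\Omega$.

\begin{lemma}\label{lem:slopes}
Suppose that $\varphi_1,\varphi_2$ are linearly independent on $(0,\infty)$. For
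every large $\zeta$ outside a countable set, after exchanging $\varphi_1$ and
$\varphi_2$ if necessary, there are $\alpha,\beta>0$ with
\[
H_{U_1}'(\zeta)=\alpha,\qquad H_W'(\zeta)=\alpha+\beta .
\]
\end{lemma}
\begin{proof}
Choose $(\xi_0,\eta_0)\in\supp\Omega$ with positive coordinates. Let
$\zeta>\max(\xi_0,\eta_0)$ be a point at which $H_{U_1},H_{U_2},H_W$ are
differentiable. Let $\alpha$ be a point of $S=\supp\varphi_1\cup\supp\varphi_2$
nearest to $\zeta$. Then $\alpha>0$, and we may assume $\alpha\in\supp\varphi_1$.
The identity
\[
\varphi_1(u)\Omega(\xi,\eta)=\varphi_1(\xi)\Omega(u,\eta)-\varphi_1(\eta)\Omega(u,\xi)
\]
shows that if $(\xi,\eta)\in\supp\Omega$, then $(\alpha,\xi)$ or $(\alpha,\eta)$
also lies in $\supp\Omega$. Since $\supp\Omega\subset S\times S$, some point of
$\supp\Omega$ nearest to $(\zeta,\zeta)$ has the form $(\alpha,\beta)$. Comparing
it with $(\alpha,\xi_0)$ or $(\alpha,\eta_0)$ gives $|\beta-\zeta|<\zeta$, so
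$\beta>0$.
\end{proof}

\begin{theorem}\label{thm:product}
Let $\varphi_1,\varphi_2,\chi_1,\chi_2\in L^2(\R)$ satisfy
\begin{equation}\label{eq:product}
\Delta^+U_{\varphi_1}\,\Delta^-U_{\chi_1}+\Delta^+U_{\varphi_2}\,\Delta^-U_{\chi_2}=0
\qquad(y\in\mathbb C,\ p>0).
\end{equation}
Then $\varphi_1(\xi)\chi_1(\eta)+\varphi_2(\xi)\chi_2(\eta)=0$ for almost all
$\xi,\eta>0$.
\end{theorem}
\begin{proof}
\emph{Step 1: one pair is linearly dependent on $(0,\infty)$.} Apply an invertible
matrix to one pair and its inverse transpose to the other. We may then assume that
$\varphi_2$ or $\chi_2$ vanishes on $(0,\infty)$. If the conclusion fails, there
are positive points $\xi_0\in\supp\varphi_1$ and $\eta_0\in\supp\chi_1$. Choose
$\zeta>0$ near $\max(\xi_0,\eta_0)$ such that
\[
(\zeta-\xi_0)^2+(\zeta-\eta_0)^2<\zeta^2
\]
and such that $H_1=H_{U_{\varphi_1}}$ and $H_2=H_{U_{\chi_1}}$ are differentiable
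at $\zeta$. Both derivatives are then positive, and
$H_1(\zeta)+H_2(\zeta)>\zeta^2/2$.

Apply Lemma \ref{lem:segments} with a small $\varepsilon$, and evaluate
\eqref{eq:product} at $(y_n,p_n)$. By \eqref{eq:seg2}, the first term dominates in
each of $\Delta^+U_{\varphi_1}$ and $\Delta^-U_{\chi_1}$. So their product has
modulus at least $\frac14e^{p(H_1(\zeta)+H_2(\zeta)-2\varepsilon)}$. In the other
product, the factor whose function vanishes on $(0,\infty)$ is $O(1)$. The
remaining factor is $O(e^{(\re y_n+h)^2/(2p)})$, hence at most
$e^{p((\zeta+\varepsilon)^2/2+o(1))}$. For small $\varepsilon$, this contradicts
\eqref{eq:product}.

It remains to show that the two pairs cannot both be independent on $(0,\infty)$.
Suppose that they are.

\emph{Step 2: normalization.} Choose one $\zeta$ for which Lemma \ref{lem:slopes}
applies to both pairs. Apply Lemma \ref{lem:segments} to the functions $U_1$ and
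$W$ of both pairs, with $3\varepsilon$ smaller than all four numbers
$\alpha,\beta$.

Consider sequences of germs of analytic functions of $(y,p)$ at the base points
$(y_n,p_n)$. Call such a sequence \emph{moderate} if each partial derivative at the
base point, including that of order zero, is $O(p_n^M)$ for some $M$, which may
depend on the derivative. Call it \emph{negligible} if each is $O(p_n^{-M})$ for
every $M$. Write $\approx$ for equality up to a negligible sequence. The moderate
sequences form a ring, the negligible ones form an ideal, and both classes are
closed under differentiation. If a moderate sequence has modulus at least
$p_n^{-M}$ at the base points, then its reciprocal is moderate.

For the first pair, put $y_*=y_n+h(p_n)$ and define
\[
E_1=\frac{U_1}{U_1(y_*,p_n)},\qquad
E_2=\frac{U_1(y_*,p_n)U_2-U_2(y_*,p_n)U_1}{W(y_*,p_n)} .
\]
These functions form a basis of the span of $U_1,U_2$. For $p=p_n$ we have
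$E_1(y_*)=1$, $E_2(y_*)=0$, $E_2'(y_*)=1$, and
\[
E_2(y)=\int_{y_*}^y\frac{W(z)}{W(y_*)}\,\frac{U_1(y_*)}{U_1(z)}\,
\frac{U_1(y)}{U_1(z)}\,dz .
\]
By \eqref{eq:seg1}, $E_1$ and $E_2$ are $O(1)$ on the disc $|y-y_*|\le p^{-2}$.
Now let $|y-(y_*-h)|\le p^{-2}$. By \eqref{eq:seg2},
$|E_1(y)|\le Ce^{-(\alpha-\varepsilon)h}$. With $u=\re(y_*-z)$, the integrand above
is at most $Ce^{-\beta u-\alpha(h-u)+3\varepsilon h}$ in modulus. Therefore
\[
|E_2(y)|\le Ch\,e^{-(\min(\alpha,\beta)-3\varepsilon)h}.
\]
Cauchy's estimates on these two discs control all derivatives in $y$, and the heat
equation converts derivatives in $p$ into derivatives in $y$. The derivatives of
$h(p)$ are bounded for $p\ge1$. It follows that
\[
X_j(y,p)=E_j(y+h(p),p)
\]
is moderate and $E_j(y,p)$ is negligible. Thus $\Delta^+E_j\approx X_j$.

The same construction for the second pair, with $y_*=y_n$, gives a moderate basis
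$Y_1,Y_2$ of the span of $U_{\chi_1},U_{\chi_2}$ with $\Delta^-Y_k\approx Y_k$.
Writing \eqref{eq:product} in these bases and rescaling, we get constants $c_{jk}$,
depending on $n$, such that
\begin{equation}\label{eq:c}
\sum_{j,k}c_{jk}X_jY_k\approx0,\qquad\max_{j,k}|c_{jk}|=1.
\end{equation}

\emph{Step 3: two incompatible heat equations.} Put $\rho=X_2/X_1$ and
$\tilde\rho=Y_2/Y_1$. Both are moderate, with value $0$ and $y$-derivative $1$ at
the base point. By \eqref{eq:c},
\[
c_{11}+c_{21}\rho+c_{12}\tilde\rho+c_{22}\rho\tilde\rho\approx0 .
\]
Evaluate this relation and its first two $y$-derivatives at the base point. We find
that the numbers $c_{11}$, $c_{21}+c_{12}$ and
$c_{21}\rho''+c_{12}\tilde\rho''+2c_{22}$ are negligible. Since $\max|c_{jk}|=1$,
this forces $|c_{21}|\ge p_n^{-M}$ for some $M$ and all large $n$.

Let $Z_1=c_{21}Y_1+c_{22}Y_2$ and $Z_2=-c_{11}Y_1-c_{12}Y_2$. The value of $Z_1$ at
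the base point is $c_{21}$, so $1/Z_1$ is moderate. Hence \eqref{eq:c} gives
$\rho\approx Z_2/Z_1$. With $\kappa=dh/dp=\omega/(2\sqrt p)$, we have exactly
\[
\partial_pX_j=-\tfrac12X_j''+\kappa X_j',\qquad\partial_pZ_j=-\tfrac12Z_j''.
\]
Put $q=X_1'/X_1$ and $r=Z_1'/Z_1$. The quotient rule gives
\[
\partial_p\rho=-\tfrac12\rho''-(q-\kappa)\rho',\qquad
\partial_p\rho\approx-\tfrac12\rho''-r\rho' .
\]
Since $1/\rho'$ is moderate, $q\approx r+\kappa$. The two heat equations also give
\[
\partial_pq=-\tfrac12q''-(q-\kappa)q',\qquad\partial_pr=-\tfrac12r''-rr'.
\]
As $\kappa$ does not depend on $y$, the right-hand sides differ by a negligible
sequence. Hence $\partial_p\kappa\approx0$. But
$\partial_p\kappa=-\omega/(4p^{3/2})$ is not negligible. This contradiction
completes the proof.
\end{proof}

\section{Morlet Measurements at Infinitely Many Scales}

Theorem \ref{thm:product} will handle the interaction of positive with negative
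frequencies. We now compare signals whose spectra lie in half-lines. For a fixed
$D>0$ and $N\in\mathbb N$, write
\[
I_N(k)=\int_0^D|k(u)|u^{-N}du .
\]

\begin{lemma}\label{lem:line}
Let $t>0$ and $k_\pm\in L^1(0,\infty)$. Suppose that, for all $a>0$,
\begin{equation}\label{eq:line}
\int_0^\infty k_+(u)m(a(u+t))m(au)\,du
=\int_0^\infty k_-(u)m(-a(u+t))m(-au)\,du .
\end{equation}
Put $\gamma=\omega^2t^2/(4(2D+t))$. Then:

(a) $I_N(k_+)\le C_N(\|k_+\|_1+\|k_-\|_1)$ for all $N$;

(b) $I_{N+1}(k_+)\le e^{-\sqrt{\gamma N/D}}\,I_N(k_-)$ for all $N\ge N_0$;

(c) $k_+=0$ if and only if $k_-=0$.

\noindent The numbers $C_N$ and $N_0$ do not depend on $k_\pm$. They are uniform
for $t$ in compact subsets of $(0,\infty)$.
\end{lemma}
\begin{proof}
Put $s=u+t/2$ and cancel the factor $e^{-a^2t^2/4}$. Then \eqref{eq:line} reads
$\int e^{ax-a^2s^2}d\mu=0$, where $\mu$ places the following masses in the
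variable $x$ above $s$:
\begin{equation}\label{eq:masses}
\begin{split}
&k_+(u)\bigl[\delta_{2\omega s}-\delta_{\omega(u+t)}-\delta_{\omega u}+\delta_0\bigr]du\\
&\qquad-k_-(u)\bigl[\delta_0-\delta_{-\omega u}-\delta_{-\omega(u+t)}+\delta_{-2\omega s}\bigr]du .
\end{split}
\end{equation}
Take $\theta=2\omega$. The first mass has gap $0$, the second has gap $\omega u$,
and the other six have gaps at least $\omega t$. By Lemma \ref{lem:sweep}(a), the
measure $k_+(u)\,du$ is a signed sum of the seven other swept measures. Take total
variations over $0<u\le v$, where $v\le D$, and use Lemma \ref{lem:sweep}(b) with
$\ell=(v-u)(v+u+t)\le(v-u)(2D+t)$. For the second mass,
$\erf(\omega u/(2\sqrt\ell))\ge u/C$. We obtain
\[
\int_0^v|k_+|\,du\le\int_0^v|k_+|\Bigl(1-\frac uC\Bigr)du
+\int_0^v\bigl(2|k_+|+4|k_-|\bigr)e^{-\gamma/(v-u)}du ,
\]
and therefore
\begin{equation}\label{eq:volterra}
\int_0^vu|k_+(u)|\,du\le C\int_0^v\bigl(|k_+(u)|+|k_-(u)|\bigr)e^{-\gamma/(v-u)}du .
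\end{equation}

Integrate \eqref{eq:volterra} in $v$ against the measure
\[
d\lambda=(N+2)v^{-N-3}dv+D^{-N-2}\delta_D\quad\text{on }(0,D].
\]
Since $\lambda([u,D])=u^{-N-2}$, this gives
\[
I_{N+1}(k_+)\le C\int_0^D\bigl(|k_+|+|k_-|\bigr)w_N\,du,\qquad
w_N(u)=\int_{(u,D]}e^{-\gamma/(v-u)}d\lambda(v).
\]
The function $w_N$ is bounded, because $e^{-\gamma/(v-u)}\le e^{-\gamma/v}$. This
proves (a). Moreover, for $u<v\le D$,
\[
\frac{u^N}{v^{N+3}}e^{-\gamma/(v-u)}
\le\frac{e^{-\gamma/(2v)}}{v^3}
\exp\Bigl(-\frac{N(v-u)}D-\frac\gamma{2(v-u)}\Bigr)\le Ce^{-\sqrt{2\gamma N/D}} .
\]
Hence
\[
I_{N+1}(k_+)\le C(N+2)e^{-\sqrt{2\gamma N/D}}\bigl(D\,I_{N+1}(k_+)+I_N(k_-)\bigr).
\]
The first term on the right is finite by (a), and it can be absorbed for large $N$.
This proves (b).

If $k_-=0$, then (b) gives $k_+=0$, since $D$ is arbitrary. If $k_+=0$, take
$\theta=0$ instead. The four remaining masses have gaps $0$, $\omega u$,
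$\omega(u+t)$ and $2\omega s$. So \eqref{eq:volterra} holds with $(k_-,0)$ in place
of $(k_+,k_-)$, and the same argument gives $k_-=0$.
\end{proof}

Part (b) makes the positive frequencies much smaller than the negative ones when
$t$ is large. The next lemma shows that the identity for $t=0$ does not allow this.

\begin{lemma}\label{lem:mirror}
Let $f,g\in L^2(\R)$ with $f=f_+$ and $g=g_-$. If $|\W f|=|\W g|$ on
$\R\times(0,\infty)$, then $f=g=0$.
\end{lemma}
\begin{proof}
If one signal vanishes, so does the other. Suppose that neither vanishes, and put
$F(u)=\widehat f(u)$ and $G(u)=\widehat g(-u)$ for $u>0$. Take the Fourier
transform of $|\W f|^2=|\W g|^2$ in $b$. By \eqref{eq:morlet}, identity
\eqref{eq:line} holds for every $t\ge0$, with
\[
k_+(u)=F(u+t)\overline{F(u)},\qquad k_-(u)=G(u)\overline{G(u+t)} .
\]
For $t=0$, it says that
\begin{equation}\label{eq:energy}
\int_0^\infty|F(u)|^2m(au)^2du=\int_0^\infty|G(u)|^2m(-au)^2du,\qquad a>0 .
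\end{equation}
Note that $m(x)^2=e^{2\omega x}m(-x)^2>m(-x)^2$ for $x>0$.

\emph{Step 1: $F$ has unbounded support.} Otherwise $k_+=0$ for all large $t$. Then
$k_-=0$ for all large $t$ by Lemma \ref{lem:line}(c), so $G$ has bounded support
too. Both sides of \eqref{eq:energy} are then entire in $a$, and the identity holds
for $a=-1$ as well as for $a=1$. But passing from $a=1$ to $a=-1$ strictly decreases
the left side and strictly increases the right side.

\emph{Step 2: an upper bound for $F$.} Choose $D$ with $F\ne0$ in $L^2(0,D)$, and
put $M=\omega^2+3$. Choose $t_1$ such that $\gamma/D\ge M^2$ for $t\ge t_1$. By
Step 1, there is $t_2>t_1+D$ with $\int_{t_1+D}^{t_2}|F|>0$. For $0<u<D$, the
integral $\int_{t_1}^{t_2}|F(u+t)|\,dt$ is then bounded below, and
$\int_{t_1}^{t_2}|G(u+t)|\,dt$ is bounded above. Integrating Lemma
\ref{lem:line}(a),(b) over $t_1\le t\le t_2$, we find that all $I_N(F)$ are finite
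and that
\begin{equation}\label{eq:upper}
I_{N+1}(F)\le Ce^{-M\sqrt N}I_N(G)\qquad\text{for large }N.
\end{equation}
Here and below, $C$ does not depend on $N$.

\emph{Step 3: consequences of \eqref{eq:energy}.} Sweep the measure
\eqref{eq:masses} with $t=0$ and $\theta=2\omega$. All masses except the first have
gaps at least $\omega s$. Lemma \ref{lem:sweep}(a),(c) gives
\begin{equation}\label{eq:sup}
u|F(u)|^2\le C\int_0^u\bigl(|F|^2+|G|^2\bigr)\qquad\text{for almost all }u>0 .
\end{equation}
Put
\[
P_N=\int_0^\infty|F|^2u^{-2N}du,\qquad Q_N=\int_0^\infty|G|^2u^{-2N}du .
\]
By \eqref{eq:sup}, $|F(u)|\le Cu^{-1/2}$. Since $I_{2N+1}(F)$ is finite, so is
$P_N$. Multiply \eqref{eq:energy} by $a^{2N-1}$ and integrate in $a$. We get
\[
A_N^+P_N=A_N^-Q_N,\qquad A_N^\pm=\int_0^\infty x^{2N-1}m(\pm x)^2dx .
\]
Here $A_N^+>A_N^-$, and $A_N^-/\Gamma(N)\to1/2$. The inequality
$2\omega x\le\omega^2\sqrt N+x^2/\sqrt N$ gives
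$A_N^+\le\frac12\Gamma(N)e^{\omega^2\sqrt N}(1-N^{-1/2})^{-N}$. So for large $N$,
\begin{equation}\label{eq:lower}
P_N\le Q_N\le e^{(M-1)\sqrt N}P_N .
\end{equation}

\emph{Step 4: the contradiction.} By \eqref{eq:sup} and \eqref{eq:lower},
$|F(u)|^2\le Cu^{2N-1}Q_N$. Also $I_N(G)\le(DQ_N)^{1/2}$, by the Cauchy--Schwarz
inequality. Using \eqref{eq:upper} and then \eqref{eq:lower}, we obtain
\[
\int_0^D|F|^2u^{-2N}du\le CQ_N^{1/2}I_{N+1}(F)\le Ce^{-M\sqrt N}Q_N
\le Ce^{-\sqrt N}P_N .
\]
But $F\ne0$ in $L^2(0,D)$, so the left side divided by $P_N$ tends to $1$.
\end{proof}

We can now prove that the Morlet wavelet needs neither a companion nor a bandlimit.

\begin{theorem}\label{thm:main}
Let $\mathcal A\subset(0,\infty)$ have an accumulation point in $(0,\infty)$. For
complex $f,g\in L^2(\R)$, the following are equivalent:

(i) $f\sim g$;

(ii) $|\W f(b,a)|=|\W g(b,a)|$ for all $b\in\R$ and $a\in\mathcal A$.
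\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). The integral in \eqref{eq:morlet} is
holomorphic in $a$ for $|\arg a|<\pi/4$. So the squared magnitudes are real
analytic in $a$, and (ii) holds for all $a>0$.

Put $\varphi^\sharp(\eta)=\overline{\varphi(-\eta)}$. For $p=a^2$ and $y=ib$,
formula \eqref{eq:morlet} gives
\[
|\W f(b,a)|^2=-c_\omega^2\,a\,\Delta^+U_{\widehat f}(y)\,\Delta^-U_{\widehat f^\sharp}(y).
\]
The right side is entire in $y$. Hence \eqref{eq:product} holds for the pairs
$(\widehat f,\widehat g)$ and $(\widehat f^\sharp,-\widehat g^\sharp)$. Theorem
\ref{thm:product} yields
\begin{equation}\label{eq:mixed}
\widehat f(\xi)\overline{\widehat f(\eta)}=\widehat g(\xi)\overline{\widehat g(\eta)}
\qquad\text{for almost all }\xi>0>\eta .
\end{equation}

Suppose first that $f_+$ and $f_-$ are both nonzero. By \eqref{eq:mixed},
$g_+=cf_+$ and $g_-=f_-/\bar c$ for some $c\ne0$. The cross terms in
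$|\W f|^2=|\W g|^2$ cancel, and what remains is
\[
(1-|c|^2)\bigl(|\W f_+|^2-|\W g_-|^2\bigr)=0 .
\]
By Lemma \ref{lem:mirror}, the second factor does not vanish identically. Thus
$|c|=1$ and $g=cf$.

Suppose next that $f_+=0$ or $f_-=0$. By \eqref{eq:mixed}, also $g_+=0$ or
$g_-=0$. If the two spectra lie in opposite half-lines, then $f=g=0$ by Lemma
\ref{lem:mirror}. If they lie in the same half-line, put
\[
K(\xi,\eta)=\widehat f(\xi)\overline{\widehat f(\eta)}
-\widehat g(\xi)\overline{\widehat g(\eta)} .
\]
The Fourier transform of $|\W f|^2-|\W g|^2$ in $b$ gives \eqref{eq:line} with
$k_+(u)=K(u+t,u)$ and $k_-(u)=-K(-u,-u-t)$. One of these functions is zero. By
Lemma \ref{lem:line}(c), both are zero for every $t>0$. Since
$K(\eta,\xi)=\overline{K(\xi,\eta)}$, we get $K=0$ almost everywhere, which means
that $f\sim g$.
\end{proof}

A discrete set of samples is also enough.

\begin{corollary}\label{cor:samples}
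Let $0<\vartheta<1/2$. The numbers $|\W f(j^\vartheta,k^\vartheta)|$,
$j,k=1,2,\dots$, determine every $f\in L^2(\R)$ up to a global phase.
\end{corollary}
\begin{proof}
Suppose that $f$ and $g$ have the same samples, and put $R=|\W f|^2-|\W g|^2$. For
fixed $a$, the function $R(\cdot,a)$ extends to an entire function of order at most
$2$. The points $j^\vartheta$ have convergence exponent $1/\vartheta>2$, so
$R(\cdot,k^\vartheta)=0$ for all $k$. For fixed real $b$, formula \eqref{eq:morlet}
and the Cauchy--Schwarz inequality extend $R(b,\cdot)$ to a bounded holomorphic
function on $|\arg a|<\vartheta\pi/2$. Then $R(b,z^\vartheta)$ is bounded on
$\re z>0$ and vanishes at the positive integers. These violate the Blaschke
condition, so $R=0$. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Morlet Measurements at Finitely Many Scales}

The following examples limit how far the set of scales can be reduced.

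\begin{theorem}\label{thm:finite}
Let $\mathcal A\subset(0,\infty)$ be finite. Suppose that all ratios of elements of
$\mathcal A$ are rational, or that $\mathcal A$ has two elements. Then there are
arbitrarily large $\sigma>0$, and for each of them an $L>0$, such that
\[
f(x)=e^{-x^2/(2\sigma)}+i\,e^{-(x-L)^2/(2\sigma)}
\]
satisfies $f\not\sim\bar f$ and $|\W f|=|\W\bar f|$ on $\R\times\mathcal A$.
\end{theorem}
\begin{proof}
Let $\phi(x)=e^{-x^2/(2\sigma)}$, $v_a=a^2+\sigma$ and $\lambda_a=a\omega/v_a$.
Evaluating the Gaussian integrals in \eqref{eq:morlet} gives
\[
\W\phi(b,a)=C_{a,\sigma}\,e^{-b^2/(2v_a)}
\bigl(e^{a^2\omega^2/(2v_a)}e^{i\lambda_ab}-1\bigr).
\]
We choose $\sigma$ so that the numbers $\lambda_a$, $a\in\mathcal A$, have rational
ratios. If the scales have rational ratios, fix $a_0\in\mathcal A$ and let $\sigma$
be any positive rational multiple of $a_0^2$. For two scales $a_1\ne a_2$, the
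ratio
\[
\frac{\lambda_{a_1}}{\lambda_{a_2}}=\frac{a_1(a_2^2+\sigma)}{a_2(a_1^2+\sigma)}
\]
is continuous and strictly monotone in $\sigma$, so it is rational for a dense set
of $\sigma$.

Now take $L>0$ with $L\lambda_a\in2\pi\mathbb Z$ for all $a\in\mathcal A$. For
these scales,
\[
\W f(b,a)=C_{a,\sigma}\bigl(e^{a^2\omega^2/(2v_a)}e^{i\lambda_ab}-1\bigr)
\bigl(e^{-b^2/(2v_a)}+i\,e^{-(b-L)^2/(2v_a)}\bigr).
\]
Replacing $f$ by $\bar f$ conjugates only the last factor, so the magnitudes agree.
The two Gaussians are linearly independent, so $f\not\sim\bar f$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:finite} together give an exact criterion.

\begin{corollary}\label{cor:iff}
Let $\mathcal A$ be a set of rational numbers in a compact subinterval of
$(0,\infty)$. The Morlet magnitudes on $\R\times\mathcal A$ determine every complex
signal in $L^2(\R)$ up to a global phase if and only if $\mathcal A$ is infinite.
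\end{corollary}

\begin{remark}
The theorem of \cite{LNWZ} uses two families of magnitudes, far fewer than Theorem
\ref{thm:main}, but it requires a bandlimit and a companion. Theorem
\ref{thm:finite} shows that two families cannot suffice once both are removed. This
remains true if the bandlimit is replaced by a condition
$\widehat f(\xi)=O(e^{-c\xi^2})$ with any fixed $c>0$, since the examples satisfy
$\widehat f(\xi)=O(e^{-\sigma\xi^2/2})$.
\end{remark}

\section{Conclusion}

The Morlet wavelet does phase retrieval on the whole complex space $L^2(\R)$ from
any set of scales that accumulates in $(0,\infty)$. This answers the uniqueness
question raised in \cite{LNWZ}. It never does so from two scales, or from finitely
many scales with rational ratios. For rational scales in a compact range, these
results settle the problem completely. They do not decide the remaining finite sets
of scales or the full dyadic set $\{2^j:j\in\mathbb Z\}$, and they give no
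stability estimate.

\end{document}
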